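# A Generalized Ky Fan Minimax Inequality for Some Nonmonotone Quasilinear Problems: Moving Constraints, Weakly Continuous Solutions and Planar Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the Joly–Mosco inequality, without any monotonicity assumption, for a class of quasilinear operators whose flux is an arbitrary Carathéodory function with standard $p$-growth and coercivity. The class is defined by a plane wave condition. It contains scalar equations in dimension at least two, planar incompressible flows and three-dimensional magnetostatics. Both the flux and a convex constraint term, which must be of lower order and satisfy a growth bound, may depend on the unknown in a weakly continuous way. The solutions are ordinary weak solutions. Under a nondegeneracy condition, satisfied by analytic fluxes, they can be chosen weakly continuous along compact families of data. In particular, steady planar Navier–Stokes flows exist for every continuous coercive stress law of growth $p>3/2$. Examples show that neither the plane wave condition nor the lower order condition can be omitted.

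**Keywords** Ky Fan minimax inequality · Quasivariational inequality · Nonmonotone operator · Continuous selection · Convex integration

**Mathematics Subject Classification** 47J20 · 49J40 · 35J62 · 54C65 · 76A05

## 1 Introduction

Joly and Mosco [11] extended the minimax inequality of Ky Fan [5] in order to treat boundary value problems whose constraints depend on the solution. Their existence theory, like its noncoercive extension by Flores-Bazán [6], requires monotonicity. Castellani and Giuli [3] removed this requirement in $\mathbb R^n$ by means of a selection theorem of Michael, and showed by an example that their result fails in a Hilbert space. Their work leaves open whether monotonicity is needed in the differential problems for which the inequality was designed.

For such problems, general existence theorems keep some form of monotonicity in the highest order term. This is the case for Leray–Lions operators [14], for pseudomonotone variational and quasivariational inequalities [2, 12], and for the weakly monotone systems of [9]. Without it, one usually turns to measure-valued solutions, as is done for fluids in [17]. Convex integration [4, 19] does give weak solutions of nonmonotone equations. However, the results known to us concern fluxes with a particular profile or structure, often with special data [13, 15, 22, 23].

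We show that growth and coercivity of the flux suffice, provided that the differential structure satisfies a plane wave condition and the constraint term is of lower order. The flux and the constraint may both move with the unknown. For nondegenerate fluxes we also select the solution as a weakly continuous function of a parameter in a compact metric space.

The main new fact is geometric. The lamination hull of the graph of any coercive flux contains many graphs of continuous monotone maps, and the set of these maps depends lower semicontinuously on the flux. We apply Michael's theorem to this set. The resulting monotone problems correct the errors of a convex integration scheme, so that no open set of subsolutions is needed.

## 2 The Problem and the Notations

Let $\Omega\subset\mathbb R^n$ be bounded and open, $V$ a Euclidean space, $1<p<\infty$ and $p'=p/(p-1)$. Put $Z=V\times V$ and $\mathbf L=L^p(\Omega;V)\times L^{p'}(\Omega;V)$. For $z=(\xi,\sigma)\in Z$ let $q(z)=\xi\cdot\sigma$, and let $q(\cdot,\cdot)$ be the associated symmetric bilinear form.

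Let $\mathcal A$ and $\mathcal B$ be homogeneous linear differential operators of positive order, with constant real coefficients and values in $V$. Their symbols are denoted by $\mathcal A(\nu)$ and $\mathcal B(\nu)$. Let $X$ be a closed subspace of $L^p(\Omega;V)$ such that
$$\mathcal A\zeta\in X,\qquad \int_\Omega u\cdot\mathcal B\eta=0\qquad\text{for all }u\in X\text{ and }\zeta,\eta\in C_c^\infty(\Omega).$$
The model is $\mathcal A=\nabla$ and $X=\nabla W_0^{1,p}(\Omega)$. In the language of compensated compactness [21], our structural condition says that the wave cone contains all zeros of $q$:

**(W)** if $\xi\cdot\sigma=0$, there is $\nu\ne0$ with $\xi\in\operatorname{Im}\mathcal A(\nu)$ and $\sigma\in\operatorname{Im}\mathcal B(\nu)$.

Fix $c>0$ and a nonnegative $h\in L^1(\Omega)$. A *field* is a Carathéodory function $a:\Omega\times V\to V$ such that
$$c\big(|\xi|^p+|a(x,\xi)|^{p'}\big)\le a(x,\xi)\cdot\xi+h(x).\tag{1}$$
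Up to the choice of $c$ and $h$, this is the usual pair of growth and coercivity conditions. We write $a(x)=a(x,\cdot)$. Fields *converge* if they converge in measure as maps into $C(V,V)$, endowed with locally uniform convergence.

Given a field $a_w$ for each $w\in X$, and $\varphi:X\times X\to(-\infty,+\infty]$, we consider the problem
$$\text{find }u\in X\text{ such that }\int_\Omega a_u(x,u)\cdot(v-u)+\varphi(u,v)\ge\varphi(u,u)\quad\text{for all }v\in X.\tag{2}$$
This is the Joly–Mosco inequality, with the integral as bifunction.

A *ripple* is a bounded sequence $v_k=\mathcal A\zeta_k$ in $X$, where the $\zeta_k\in C_c^\infty(\Omega)$ are supported in a fixed compact subset of $\Omega$ and tend uniformly to zero, together with their derivatives of order less than that of $\mathcal A$. Ripples tend weakly to zero. A *test pair* is $\pi=(\mathcal A\zeta,\mathcal B\eta)$ with $\zeta,\eta\in C_c^\infty(Q)$, where $Q=(0,1)^n$. It satisfies $\int_Q\pi=0$ and $\int_Qq(\pi)=0$.

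A pair $z,z'\in Z$, and the segment joining it, is *null* if $q(z-z')=0$. A set is *null-convex* if it contains each null segment whose endpoints it contains. Every function $q(\cdot-z_0)$ is affine on null segments, and vertical segments (with $\xi$ constant) are null. A set is *monotone* if $q(z-z')\ge0$ for all its points $z,z'$. We write $S(\xi)=\{\sigma:(\xi,\sigma)\in S\}$. Limits of sets are taken in the sense of Painlevé–Kuratowski.

## 3 The Main Result

**Theorem 1** *Let (W) hold and let $\varphi(w,\cdot)$ be convex for every $w$. Assume that, whenever $w_k\rightharpoonup w$ in $X$,*

- (i) *$a_{w_k}\to a_w$;*
- (ii) *$\varphi(w,u)\le\liminf\varphi(w_k,u_k)$ if $u_k\rightharpoonup u$;*
- (iii) *for each $u\in X$ and each ripple $(v_k)$, there is $r_k\to0$ strongly in $X$ with $\limsup\varphi(w_k,u+v_k+r_k)\le\varphi(w,u)$.*

*If there is a nondecreasing function $\rho\ge0$, with $\rho(t)/t\to0$ as $t\to\infty$, such that for every $w$, writing $\rho=\rho(\|w\|)$,*

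- (a) *$\varphi(w,v)\ge-\rho^p-\rho^{p-1}\|v\|$ for all $v$;*
- (b) *$\varphi(w,v_w)\le\rho^p$ for some $v_w$ with $\|v_w\|\le\rho$,*

*then problem (2) has a solution.*

For $v_k=0$, conditions (ii) and (iii) are the usual Mosco continuity. Allowing ripples in (iii) expresses that $\varphi$ is of lower order.

### 3.1 Monotone Maps in the Hull of a Flux

For $r\ge0$ the set
$$B_r=\{z\in Z:c(|\xi|^p+|\sigma|^{p'})\le q(z)+r\}$$
is closed and null-convex, and $q(z)/|z|\to\infty$ as $|z|\to\infty$ in $B_r$. Hence $q(z-z_0)\to\infty$ in $B_r$ for each $z_0$, and a subset of $B_r$ with bounded first component is bounded. We use three standard facts [20, Chap. 12].

**(F1)** In the coordinates $z^\pm=(\xi\pm\sigma)/2$ we have $q=|z^+|^2-|z^-|^2$. The maximal monotone sets are the graphs $z^-=\gamma(z^+)$ of nonexpansive maps $\gamma:V\to V$. They are null-convex, and those contained in a closed subset of $B_r$ form a compact metrizable space.

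**(F2)** Maximal monotone sets $G,G'\subset B_r$ are bounded on bounded sets, so they have full domain. Therefore $(1-t)G+tG'$, where values are added at each $\xi$, is maximal monotone for $0<t<1$. This remains true after any linear change of coordinates preserving $q$. Such a change, acting orthogonally on $z^-$, can make any given null vector vertical.

**(F3)** Let $S\subset B_r$ be closed with nonempty convex sections. If $q(z-y)\ge0$ for all $y\in S$, then $z\in S$. Indeed, take $y$ above $\xi+te$ and let $t\downarrow0$. This gives $\tau\in S(\xi)$ with $(\tau-\sigma)\cdot e\ge0$, and separation applies.

A *flux* is a continuous $a:V\to V$ together with a number $r$ such that $\operatorname{gph}a\subset B_r$. We suppress $r$ from the notation, and take $r=h(x)$ for the value of a field at $x$. Let $Y$ be the separable Banach space of continuous maps $g:V\to V$ with $g(\xi)=o(|\xi|^p)$ at infinity, normed by $\sup|g(\xi)|/(1+|\xi|^p)$. Fluxes form a metric subspace of $Y\times\mathbb R$. For bounded $r$, their convergence in $Y$ is locally uniform convergence.

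For a flux $a$ we define:

- $H(a)$, the smallest closed null-convex set containing $\operatorname{gph}a$;
- $\mathcal G(a)$, the space of maximal monotone sets contained in $H(a)$;
- $\mathcal M(a)$, the closed convex subset of $Y$ formed by the monotone maps with graph in $H(a)$;
- $\Sigma(a)=\{\xi:(a(\xi')-a(\xi))\cdot(\xi'-\xi)\ge0\text{ for all }\xi'\}$.

If $\xi\in\Sigma(a)$ and $z=(\xi,a(\xi))$, then $H(a)\subset\{q(\cdot-z)\ge0\}$. Thus $z$ belongs to every member of $\mathcal G(a)$, and all maps in $\mathcal M(a)$ agree with $a$ on $\Sigma(a)$. We call $g\in\mathcal M(a)$ *strict for $a$* if
$$\xi\ne\xi',\quad(g(\xi)-g(\xi'))\cdot(\xi-\xi')=0\quad\Longrightarrow\quad\xi,\xi'\in\Sigma(a).$$
A convex combination in $\mathcal M(a)$ is strict as soon as a strict map has positive weight in it.

**Lemma 1** *Every monotone subset of $H(a)$ is contained in a member of $\mathcal G(a)$.*

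*Proof* Call $S\subset B_r$ admissible if it is closed, null-convex and has nonempty sections. The sections are then compact and convex, so the part of $S$ above a segment or a ray is connected.

We claim that, for $z_0=(\xi_0,\sigma_0)\in S$, the set $S'=\{z\in S:q(z-z_0)\ge0\}$ is admissible. It is closed and null-convex. Suppose that $q(z-z_0)<0$ at a point of $S$ above $\xi$. Above the ray $\{\xi_0+t(\xi-\xi_0):t\ge1\}$ this function tends to $+\infty$ in $S$, so it vanishes at some $z'\in S$. The null segment $[z_0,z']$ lies in $S'$ and passes above $\xi$. This proves the claim.

By Zorn's lemma, the given set lies in some $G$ which is maximal among the monotone subsets of $H(a)$. Repeated use of the claim and compactness of the sections show that
$$\{z\in H(a):q(z-y)\ge0\text{ for all }y\in G\}$$
is admissible. This set equals $G$, which is therefore maximal monotone by (F3). □

**Lemma 2** *If $a_k\to a$ as fluxes, then $H(a)\subset\liminf H(a_k)$.*

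*Proof* It suffices to show that every subsequential limit $S$ of $H(a_k)$ is null-convex, since $S\supset\operatorname{gph}a$. Let $y,y'\in S$ be a null pair, and choose coordinates in which $y-y'$ is vertical. By Lemma 1, along a subsequence there are $G_k,G_k'\in\mathcal G(a_k)$ converging to maximal monotone sets $G\ni y$ and $G'\ni y'$.

For $0<t<1$ the sets $(1-t)G_k+tG_k'$ belong to $\mathcal G(a_k)$. A cluster point of them is maximal monotone and lies in $S$. By local boundedness it is contained in $(1-t)G+tG'$, so it equals this set. Hence $(1-t)y+ty'\in S$. □

**Lemma 3** *The graphs of the strict members of $\mathcal M(a)$ are dense in $\mathcal G(a)$.*

*Proof* We use the genericity argument of Fort [8]. For each rational closed ball in $Z\times Z$, the members of $\mathcal G(a)$ having a null pair in that ball form a closed set. By Baire's theorem, the $G$ lying on the boundary of none of these sets are dense. Fix such a $G$. If $G_k\to G$ in $\mathcal G(a)$, every null pair of $G$ is a limit of null pairs of $G_k$.

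Let $[m-d,m+d]\subset G$ be null, with $d\ne0$. Suppose that $m\notin G'$ for some $G'\in\mathcal G(a)$. Let $y(s)$ be the point of $G'$ with $y(s)^+=m^++sd^+$. The function $q(y(s)-m)$ is negative at $0$ and positive for large $|s|$, so it has zeros $s_1<0<s_2$. If $q(y(s_i)-m,d)=0$, equality in the Cauchy–Schwarz inequality gives $y(s_i)=m+s_id$. This cannot hold for both $i$, because $G'$ is null-convex. Thus some $y\in H(a)$ satisfies
$$q(y-m)=0,\qquad q(y-m,d)\ne0.$$
One of the points $y'=m\pm d/2$ then satisfies $q(y-y')>0$. By Lemma 1, some $G''\in\mathcal G(a)$ contains $y$ and $y'$.

Choose coordinates in which $y-m$ is vertical, and let $\xi$ and $e$ be the first components of $m$ and $d$. The sets $(1-t)G+tG''\in\mathcal G(a)$ converge to $G$ as $t\downarrow0$, so they have null pairs tending to $(m-d,m+d)$. A null pair in such a combination comes from null pairs in both terms. In the limit, $G''$ has a null pair above $\xi-e$ and $\xi+e$. By monotonicity, $\sigma\cdot e$ is constant on the part of $G''$ above the open segment $(\xi-e,\xi+e)$. Both $y$ and $y'$ lie in this part, so $q(y-y')=0$, a contradiction.

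Consequently every nontrivial null segment of $G$ lies in all members of $\mathcal G(a)$. By Lemma 1 and (F3), it lies in $\operatorname{gph}a$, above $\Sigma(a)$. In particular, in the original coordinates $G$ has no vertical segment. Being closed and locally bounded, it is the graph of a continuous map, and this map is strict. □

**Proposition 1** *There are continuous maps $g_1,g_2,\dots$ from the space of fluxes to $Y$ such that, for every flux $a$, the $g_m(a)$ are strict for $a$ and dense in $\mathcal M(a)$. Moreover,*
$$a(\xi)\in\operatorname{cl}\operatorname{co}\{g_m(a)(\xi):m\ge1\}\quad\text{for all }\xi.\tag{3}$$

*Proof* We first show that $\mathcal M$ is lower semicontinuous. For locally uniformly bounded maps, convergence of graphs to the graph of a continuous map is locally uniform convergence. By Lemma 3, it therefore suffices to prove the following: if $a_k\to a$ and $g$ is strict for $a$, then $\operatorname{gph}g$ belongs to the compact set $\mathcal L=\limsup\mathcal G(a_k)$.

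Let $z\in\operatorname{gph}a$ lie above $\Sigma(a)$. By coercivity, the minimum of $q(\cdot-z)$ on $\operatorname{gph}a_k$ tends to zero, and it equals the minimum on $H(a_k)$. So every member of $\mathcal L$ contains $z$.

Next let $F$ be a finite subset of $\operatorname{gph}g$ lying above $V\setminus\Sigma(a)$. Distinct points of $F$ satisfy $q(z-z')>0$. By Lemma 2, $F$ is a limit of monotone subsets of $H(a_k)$. By Lemma 1, some member of $\mathcal L$ contains $F$. Compactness gives a member of $\mathcal L$ containing $\operatorname{gph}g$, hence equal to it.

A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a separable Banach space has a sequence of continuous selections which is dense at every point [18, Lemma 5.2]. Let $(\tilde g_m)$ be such a sequence for $\mathcal M$. As in Michael's proof of [18, Theorem 3.1‴], put $\bar g=\sum2^{-m}\tilde g_m$. If $\bar g(a)$ has a null pair above $\xi,\xi'$, then by density so has every member of $\mathcal M(a)$, including the strict ones. Thus $\bar g(a)$ is strict. Let $(g_m)$ enumerate the maps $(1-1/j)\tilde g_i+\bar g/j$.

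Finally, fix $e\in V$ and $t>0$. Some $G\in\mathcal G(a)$ passes through $(\xi-te,a(\xi-te))$, and $\sigma\cdot e\ge a(\xi-te)\cdot e$ for all $\sigma\in G(\xi)$. Approximating $G$ by Lemma 3 and letting $t\downarrow0$, we get $\sup_mg_m(a)(\xi)\cdot e\ge a(\xi)\cdot e$. This proves (3). □

The next lemma is the usual envelope argument; compare [7].

**Lemma 4** *If (W) holds and $z\in H(a)$, then $\inf_\pi\int_QF(z+\pi)=0$, where $F(\xi,\sigma)=|\sigma-a(\xi)|^{p'}$ and $\pi$ ranges over test pairs.*

*Proof* Denote the infimum by $F^\sharp(z)$, for any $z\in Z$. Let $z=(1-t)z_0+tz_1$, with $z_0,z_1$ a null pair. By (W), $z_1-z_0=(\mathcal A(\nu)\alpha,\mathcal B(\nu)\beta)$. Take a smooth $1$-periodic function $\kappa$ of mean zero, with $|\kappa|\le1$, equal to $-t$ and $1-t$ on intervals of lengths close to $1-t$ and $t$. Take a cutoff $\chi\in C_c^\infty(Q)$ equal to $1$ on most of $Q$. Put
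$$\zeta=j^{-i}\chi(x)\,\kappa_i(j\nu\cdot x)\,\alpha,$$
where $i$ is the order of $\mathcal A$ and $\kappa_i$ is a periodic $i$-th primitive of $\kappa$. Define $\eta$ similarly.

For large $j$, the resulting pair $\pi$ is bounded by $|z_1-z_0|+1$. Also, $z+\pi$ equals $z_0$ and $z_1$ on open sets of measures close to $1-t$ and $t$. Almost fill these sets with finitely many disjoint cubes, and insert rescaled test pairs which are almost optimal for $z_0$ and $z_1$. This gives $F^\sharp(z)\le(1-t)F^\sharp(z_0)+tF^\sharp(z_1)$.

The coordinate directions are null, so the finite function $F^\sharp$ is separately convex and hence continuous. Its zero set is closed, null-convex and contains $\operatorname{gph}a$. □

### 3.2 The Auxiliary Monotone Problems

In this subsection and the next, (W) holds and $w$ ranges over a compact metric space $P$. We assume that $\varphi(w,\cdot)$ is convex, that (i)–(iii) hold for $w_k\to w$ in $P$, and that (a), (b) hold with a constant $\rho$.

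Let $G$ be a field which is monotone in $\xi$. By the classical theorem on monotone, continuous, coercive operators [16, Chap. 2, Sect. 8], the solutions $u$ of
$$\int G(x,u)\cdot(v-u)+\varphi(w,v)\ge\varphi(w,u)\quad\text{for all }v\in X\tag{4}$$
form a nonempty convex set. Put $\sigma=G(\cdot,u)$. Testing with $v_w$ gives
$$\|u\|\le C_0(1+\rho),\qquad\|\sigma\|_{p'}\le C_0(1+\rho)^{p-1},\tag{5}$$
where $C_0$ depends only on $c,p,h$. Let $R$ exceed both bounds.

A *state* is a quadruple $(w,u,\sigma,e)\in P\times X\times L^{p'}\times\mathbb R$ with $\|u\|,\|\sigma\|_{p'}\le R$ and $|e|\le R^2$, such that
$$\varphi(w,u)+e\le\varphi(w,v)+\int\sigma\cdot v\quad\text{for all }v\in X.\tag{6}$$
We write $z=(u,\sigma)$. By (ii) and (iii), the states form a compact metrizable space, with the weak topology on $z$. Taking $v=u$ shows that every state satisfies
$$e\le\int q(z).\tag{7}$$
A *$G$-state* is a state with $\sigma=G(\cdot,u)$ and equality in (7). These correspond exactly to the solutions of (4).

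**Lemma 5** *If monotone fields $G_k$ converge to $G$, every limit of $G_k$-states is a $G$-state.*

*Proof* For $\xi\in L^p(\Omega;V)$, dominated convergence gives $G_k(\cdot,\xi)\to G(\cdot,\xi)$ in $L^{p'}$. By monotonicity, the limit state satisfies
$$e-\int q(z)+\int(\sigma-G(x,\xi))\cdot(u-\xi)\ge0.$$
The choice $\xi=u$ gives equality in (7). The choice $\xi=u+t\xi'$ with $t\to0$ gives $\sigma=G(\cdot,u)$. □

**Lemma 6** *Let $G,G_k$ be monotone fields and $(w,u,\sigma,e)$ a $G$-state. Let $(w_k,u_k,\sigma_k,e_k)$ be $G_k$-states converging to $(w,u',\sigma',e')$. Suppose that $s_k(x)\in\operatorname{gph}G_k(x)$ a.e. and*
$$s_k-z-(v_k,\tau_k)\to0\quad\text{in }\mathbf L,$$
*where $(v_k)$ is a ripple and $\tau_k\in\mathcal BC_c^\infty(\Omega)$ is bounded in $L^{p'}$. Then $q(z_k-s_k)\to0$ in $L^1$, $\int\sigma_k\cdot\tilde v_k\to0$ for every ripple $(\tilde v_k)$, and*
$$e'=\int q(z')-\int q(z'-z).\tag{8}$$

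*Proof* Put
$$\alpha_k=\varphi(w,u)+\int\sigma_k\cdot(u+v_k)-\varphi(w_k,u_k)-e_k,$$
$$\beta_k=\varphi(w_k,u_k)-\varphi(w,u)+\int\sigma\cdot(u_k-u).$$
By (6) and (iii), $\liminf\alpha_k\ge0$. By (ii) and (4), $\liminf\beta_k\ge0$. Since $\tau_k$ annihilates $X$,
$$\int q(z_k-s_k)+\alpha_k+\beta_k\to0.$$
The integrand is nonnegative, so all three terms tend to zero. Using the ripples $v_k\pm\tilde v_k$ in (iii) gives $\liminf(\alpha_k\pm\int\sigma_k\cdot\tilde v_k)\ge0$, which proves the second assertion. Now $\alpha_k+\beta_k\to0$ reads $e'=\int\sigma'\cdot u+\int\sigma\cdot(u'-u)$, which is (8). □

### 3.3 The Approximation Step

A *family* $\mathbf G$ is a continuous map $w\mapsto G_w$ from $P$ to the fields, such that $G_w(x)\in\mathcal M(a_w(x))$ a.e. An example is $g_1(a_w)$. Let $\Gamma(\mathbf G)$ be the set of states $(w,u,\sigma,e)$ which are $G_w$-states. It is compact by Lemma 5. Define the defect
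$$\Delta_w(z)=\int\min\{1,|\sigma-a_w(x,u)|\}.$$

**Proposition 2** *Let $\mathbf G$ be a family, $W\supset\Gamma(\mathbf G)$ an open set of states, and $\varepsilon>0$. There is a family $\mathbf G'$ such that $\Gamma(\mathbf G')\subset W$ and $\Delta<\varepsilon$ on $\Gamma(\mathbf G')$.*

*Proof* **Step 1: reduction to finitely many monotone maps.** Let $b_M(a)(\xi)$ be the point of $\operatorname{co}\{g_m(a)(\xi):m\le M\}$ nearest to $a(\xi)$. Then $b_M(a)$ is a flux with graph in $H(a)$, and it depends continuously on $a$. The distance $|b_M(a)(\xi)-a(\xi)|$ decreases to zero by (3). Dini's theorem gives $b_M(a_M)\to a$ whenever $a_M\to a$.

For $g\in Y$ put
$$J_M(a,g)=\sum_m\lambda_m\,g_m(b_M(a)),$$
where the weights $\lambda_m$ have sum $1$ and are proportional to $2^{-m}\exp(-M\|g_m(b_M(a))-g\|_Y)$. The map $J_M$ is continuous. Its value lies in $\mathcal M(b_M(a))\subset\mathcal M(a)$ and is strict for $b_M(a)$.

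If $a_M\to a$ and $g^M\to g\in\mathcal M(a)$, then $J_M(a_M,g^M)\to g$. Indeed, given $\gamma>0$, some fixed index $m_0$ eventually has distance less than $\gamma$ in the exponent. The indices with distance at least $2\gamma$ then have total weight at most $2^{m_0}e^{-M\gamma}$.

By Lemma 5 and compactness, we can fix $M$ so large that the family $J_M(a_w,G_w)$ has all its states in $W$, and that $b_w=b_M(a_w)$ satisfies
$$\int\min\{1,|a_w(x,u)-b_w(x,u)|\}<\varepsilon/2\qquad(w\in P,\ \|u\|\le R).\tag{9}$$
From now on $G_w$ denotes this new family. Its graphs lie in $H(b_w(x))$. Put
$$\mathcal K_w(x)=\{G_w(x)\}\cup\operatorname{co}\{g_m(a_w(x)):m\le M\}.$$
By strictness, a null pair of distinct points on the graph of a member of $\mathcal K_w(x)$ lies in $\operatorname{gph}b_w(x)$.

**Step 2: a continuous invariant.** Define
$$d_w(x,z)=\min\{1,|\sigma-b_w(x,\xi)|\},\qquad T_w(x,z)=d_w(x,z)\,(1,z)\in\mathbb R\times Z.$$
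Let $w_k\to w$ and let $z_k,s_k$ be bounded in $\mathbf L$. Suppose that, for a.e. $x$, the points $z_k(x),s_k(x)$ lie on the graph of one member of $\mathcal K_{w_k}(x)$. We claim that
$$q(z_k-s_k)\to0\text{ in }L^1\quad\Longrightarrow\quad T_{w_k}(z_k)-T_{w_k}(s_k)\to0\text{ in }L^1.\tag{10}$$
Pass to a subsequence along which $q(z_k-s_k)$ and the fields converge a.e. Every cluster point of $(z_k(x),s_k(x))$ is then a null pair on a member of $\mathcal K_w(x)$, so $T_w$ takes the same value at its two points. Dominated convergence applies on $\{|z_k|+|s_k|\le N\}$. The rest of the integral is uniformly small for large $N$. This proves (10).

Let $z_k$ and $z$ come from states in $\Gamma(\mathbf G)$ at $w_k$ and $w$. Apply Lemma 6 along convergent subsequences, with $s_k=(u,G_{w_k}(\cdot,u))$ and $v_k=\tau_k=0$. By (10), $T_{w_k}(z_k)\to T_w(z)$ in $L^1$. Hence $t_w=T_w(z)$ does not depend on the state chosen at $w$, and $w\mapsto t_w$ is continuous into $L^1$.

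**Step 3: construction of families $\mathbf G^k$.** Fix $\delta\in(0,1)$, to be chosen in Step 5, and let
$$\Omega_\delta=\{x\in\Omega:h(x)>1/\delta\text{ or }\operatorname{dist}(x,\partial\Omega)<\delta\}.$$
Fix $k\ge1$. For each $\omega\in P$ choose $z^\omega$ from a state in $\Gamma(\mathbf G)$ at $\omega$. Write the set
$$\{x\in\Omega\setminus\Omega_\delta:\ d_\omega(x,z^\omega)\ge\delta,\ |z^\omega|\le1/\delta\}$$
as $E^\omega\cup N^\omega$, with $E^\omega$ compact and $|N^\omega|<1/k$. By Lusin's theorem we may assume that $z^\omega$ and $b_\omega$ are continuous on $E^\omega$, and that $z^\omega(x)\in H(b_\omega(x))\subset B_{1/\delta}$ there.

Let $F^\omega(x,z)=|\sigma-b_\omega(x,\xi)|^{p'}$. By Lemma 4 and compactness, there is a finite list of test pairs such that each $x\in E^\omega$ satisfies
$$\int_QF^\omega(x,z^\omega(x)+\pi(y))\,dy<1/k\tag{11}$$
for some $\pi$ in the list. These pairs are bounded in $L^p(Q)\times L^{p'}(Q)$ independently of $k$ and $\omega$. Indeed, if $\xi$ is the first component of $z^\omega(x)+\pi$, then (1), (11) and $\int_Qq(z^\omega(x)+\pi)=q(z^\omega(x))$ give
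$$c\big(\|\xi\|_p^p+\|b_\omega(x,\xi)\|_{p'}^{p'}\big)\le\delta^{-2}+\|\xi\|_p+\delta^{-1}.$$

Let $K^\omega$ exceed $1/\delta+\|\pi\|_\infty$ for every pair in the list. Define the error function
$$\vartheta^\omega_w=|t_w-t_\omega|+1_{N^\omega}+\max_{g\in\{g_1,\dots,g_M,b_M\}}\ \sup_{|\xi|\le K^\omega}|g(a_w)(\xi)-g(a_\omega)(\xi)|^{p'}.$$
It depends continuously on $w$ in $L^1(\Omega)$, so its integral is less than $1/k$ for $w$ near $\omega$. Choose a finite cover of $P$ by such neighborhoods, with centers $\omega_1,\dots,\omega_L$, and a subordinate partition of unity $(\chi_l)$. We replace the superscript $\omega_l$ by $l$.

We patch in the space variable, in the spirit of [1]. Let $A_l(w)$ be the set of $x\in\Omega$ for which the fractional part of $jx_1$ lies in $[\sum_{i<l}\chi_i(w),\sum_{i\le l}\chi_i(w))$. As $j\to\infty$ we have $\int_{A_l(w)}f\to\chi_l(w)\int f$, uniformly in $w$ and in $f$ from a compact subset of $L^1$. Fix $j$ such that
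$$\sum_l\int_{A_l(w)}\vartheta^l_w<2/k\quad\text{for all }w.\tag{12}$$

Take a cubic grid of small mesh $\ell_k<1/k$. The *inner cube* of a cell is the concentric cube of side $(1-\delta)\ell_k$. In each cell meeting $E^l$, choose a point of $E^l$ and place a rescaled copy of its pair from (11) in the inner cube. Let $\pi^l$ be the sum of these copies, and $\xi^l$ the first component of $z^l+\pi^l$. Let $D^l$ be the part of $E^l$ covered by inner cubes. On $D^l$ choose measurable convex weights $\mu^l_m$, for instance those of least norm, with
$$\sum_{m\le M}\mu^l_m(x)\,g_m(a_{\omega_l}(x))(\xi^l(x))=b_{\omega_l}(x,\xi^l(x)).$$
Put $E_w=\bigcup_l(A_l(w)\cap D^l)$ and
$$G^k_w(x)=\begin{cases}\sum_{m\le M}\mu_m^l(x)\,g_m(a_w(x))&\text{if }x\in A_l(w)\cap D^l,\\ G_w(x)&\text{if }x\notin E_w.\end{cases}$$
The sets $A_l(w)$ vary continuously in measure, so $\mathbf G^k$ is a family. Moreover, $G^k_w(x)\in\mathcal K_w(x)$.

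We need four comparison functions.

- On $A_l(w)$, let $y_w=z^l$ and $\theta_w=t_{\omega_l}$.
- Let $\pi_w=\pi^l$ on each cell contained in $A_l(w)$, and $\pi_w=0$ elsewhere.
- On $A_l(w)\cap D^l$, let $\hat s_w$ be the point of $\operatorname{gph}G_w^k(x)$ above $\xi^l(x)$.

If $\ell_k$ is small enough, then, uniformly in $w$ as $k\to\infty$,
$$\|\theta_w-t_w\|_1+\|1_{E_w}(\hat s_w-y_w)-\pi_w\|_{\mathbf L}+\int_{E_w}d_w(x,\hat s_w)\to0.\tag{13}$$
To see this, keep $k$ fixed. As $\ell_k\to0$, the cells meeting more than one $A_l(w)$ have total measure tending to zero, uniformly in $w$. So do the parts outside $E^l$ of the cells meeting $E^l$. The integrands in the last two terms of (13) are bounded independently of $\ell_k$, so these sets are negligible. In any other cell, (11) and uniform continuity bound the integral of $F^l(x,z^l+\pi^l)$ over $D^l$ by $2\ell_k^n/k$. Estimate (12) controls the passage from $\omega_l$ to $w$, as well as the first term.

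The cellwise bounds show that $\pi_w$ is bounded in $\mathbf L$ independently of $k$ and $w$. After decreasing $\ell_k$ again, its first components form a ripple along any sequence of parameters.

**Step 4: limits of the new states lie in $\Gamma(\mathbf G)$.** Let states $(w_k,z_k,e_k)\in\Gamma(\mathbf G^k)$ converge, along a subsequence, to $(w,z',e')$. Choose a state $(w,z,e)\in\Gamma(\mathbf G)$, and put $\Omega'=\{x:d_w(x,z(x))>0\}$. We use the index $k$ for the objects of Step 3 at $w_k$.

By (13), $\theta_k\to T_w(z)$ in $L^1$. On $E_k$ we have $\theta_k=\theta_k^0(1,y_k)$ with $\theta_k^0\ge\delta$ and $|y_k|\le1/\delta$. Hence
$$|E_k\setminus\Omega'|\to0,\qquad1_{E_k}(y_k-z)\to0\text{ in }\mathbf L.$$
Set $s_k=\hat s_k$ on $E_k$ and $s_k=(u,G_{w_k}(\cdot,u))$ elsewhere. Then $s_k-z-\pi_k\to0$ in $\mathbf L$, so Lemma 6 and (10) apply.

We first show that $z'=z$ on $\Omega'$. Let $U_k$ be the part of $\Omega$ outside the inner cubes. There $s_k-z\to0$ in $\mathbf L$. By (10), $1_{U_k\cap\Omega'}(z_k-z)\to0$ in measure, hence in $L^1$.

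Fix $z_0\in Z$. By (W), each component of $z_0$ is the image of a polynomial under the corresponding operator. Cutting off gives a test pair equal to $z_0$ on the concentric subcube of $Q$ of side $1-\delta$. Let $\varpi_k$ be its periodic repetition on the grid, so that $\varpi_k\to0$ weakly$^*$ in $L^\infty$. For $\psi\in C_c^\infty(\Omega)$, the function $\psi\varpi_k$ differs uniformly by $O(\ell_k)$ from a pair formed by a ripple and an element of $\mathcal BC_c^\infty(\Omega)$. Lemma 6 gives $\int\psi\,q(z_k,\varpi_k)\to0$. Therefore
$$q(z_k-z,\ z_0-\varpi_k)\rightharpoonup q(z'-z,z_0)\quad\text{in }L^{\min(p,p')}.$$
The left side vanishes outside $U_k$, so it tends to zero in $L^1(\Omega')$. Since $z_0$ is arbitrary, $z'=z$ a.e. in $\Omega'$.

Now fix $\xi\in V$, and let $m_k=(\xi,G_{w_k}(\cdot,\xi))$. It converges in $\mathbf L$ to $m=(\xi,G_w(\cdot,\xi))$. Outside $E_k$, monotonicity gives
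$$0\le q(z_k-s_k)+2q(z_k-s_k,s_k-m_k)+q(s_k-m_k).$$
Integrate over $A\setminus E_k$, for any measurable $A\subset\Omega\setminus\Omega'$, and pass to the limit. Using a countable dense set of $\xi$, we find for a.e. $x\notin\Omega'$ that
$$q(z'(x)-m)\ge q(z'(x)-z(x))\quad\text{for all }m\in\operatorname{gph}G_w(x).\tag{14}$$
This also holds on $\Omega'$, where $z'=z$.

Taking $m$ above $u'(x)$ gives $q(z'-z)\le0$ a.e. On the other hand, (7) and (8) give $\int q(z'-z)\ge0$. Thus $q(z'-z)=0$ a.e. and $e'=\int q(z')$. By (14) and (F3), $\sigma'=G_w(\cdot,u')$. So the limit lies in $\Gamma(\mathbf G)\subset W$.

**Step 5: the defect.** Along the same sequence, (10) and (13) give
$$\int d_{w_k}(x,z_k)=\int_{\Omega\setminus E_k}\theta_k^0+o(1),$$
where $\theta_k^0\in[0,1]$ is the first component of $\theta_k$. Up to a set of measure $2/k$, by (12), the set $\Omega\setminus E_k$ is covered by
$$U_k,\qquad\Omega_\delta,\qquad\{\theta_k^0<\delta\},\qquad\{|y_k|>1/\delta\}.$$
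We have $\limsup|U_k|\le n\delta|\Omega|$, and $\theta_k^0\le\delta|\theta_k|$ on the last set. Hence
$$\limsup\int d_{w_k}(x,z_k)\le|\Omega_\delta|+\delta\Big((n+1)|\Omega|+\max_{w\in P}\|t_w\|_1\Big).$$
Choose $\delta$ so that the right side is less than $\varepsilon/2$. By (9), Step 4 and compactness of the space of states, $\mathbf G'=\mathbf G^k$ has the required properties for large $k$. □

### 3.4 Existence and Dependence on Parameters

*Proof of Theorem 1* Choose $r$ with $C_0(1+\rho(r))\le r$. Let $P$ be the closed ball of radius $r$ in $X$, with the weak topology. For any family $\mathbf G$, the map sending $w$ to the solutions of (4) with $G=G_w$ has closed graph and nonempty convex values. By (5) these values lie in $P$. The Kakutani–Fan–Glicksberg theorem shows that $\Gamma(\mathbf G)$ contains a state with $u=w$.

We pass to the limit by a form of the mollification argument of [19]. Let $\Pi_i$ be the operator which averages over the intersections of $\Omega$ with the dyadic cubes of side $2^{-i}$. It has finite rank, and $\Pi_iz\to z$ in $\mathbf L$. The function
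$$\Theta(w,z,e)=\Delta_w(z)+\Big|e-\int q(z)\Big|$$
is continuous when $z$ carries the norm topology. Therefore
$$O_j=\{(w,z,e):\Theta(w,\Pi_iz,e)<1/j\text{ for some }i\ge j\}$$
is an open set of states. It contains $\Gamma(\mathbf G)$ whenever $\Delta<1/j$ on $\Gamma(\mathbf G)$.

Let $W_0$ be the space of all states. By induction, Proposition 2 gives families $\mathbf G_j$ and open sets $W_j$ with
$$\Gamma(\mathbf G_j)\subset W_j,\qquad\operatorname{cl}W_j\subset O_j\cap W_{j-1}.\tag{15}$$
Every state in $\Gamma_\infty=\bigcap_j\operatorname{cl}W_j$ belongs to all $O_j$, and so satisfies $\Theta=0$. In other words, it satisfies (6) with $\sigma=a_w(\cdot,u)$ and $e=\int\sigma\cdot u$.

Choose a state with $u=w$ in each $\Gamma(\mathbf G_j)$. A cluster point of these states lies in $\Gamma_\infty$ and again has $u=w$. This $u$ solves (2). □

The next two examples concern the hypotheses which have no counterpart in the monotone theory.

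**Example 1** Condition (W) cannot be omitted. Let $\Omega=(0,2)$, $p=2$, $V=\mathbb R^2$, $\mathcal A=d/dx$, $\mathcal B=0$, $\varphi=0$ and $X=\{y':y\in H_0^1(\Omega;\mathbb R^2)\}$. Let $\beta(t)=(|t|-1)_+\operatorname{sign}t$. Take a positive $\gamma\in C[0,1]$ which is nowhere approximately differentiable [10], and put
$$a(x,y,\xi)=\begin{cases}\big(\beta(\xi_1)+\gamma(x)\arctan y_1-\hat y_2,\ \ \xi_2-(1-|\xi_1|)_+\big)&\text{if }x<1,\\ \big(\xi_1,\ \beta(\xi_2)\big)&\text{if }x>1,\end{cases}$$
where $\hat y_2$ is the projection of $y_2$ onto $[0,1]$. Since $a-\xi$ is bounded, all hypotheses except (W) hold.

A solution would satisfy $a(x,y,y')=(c_1,c_2)$, a constant. The condition $\int y_2'=0$ forces $c_2=0$. So on $(0,1)$ we have $y_2'=(1-|y_1'|)_+$ and $\hat y_2=y_2$. On $F=\{x<1:|y_1'|<1\}$ we have $\gamma\arctan y_1=c_1+y_2$. The set $F\cap\{y_1\ne0\}$ is null by the choice of $\gamma$. On $F\cap\{y_1=0\}$ both $y_1$ and $y_2$ are constant, so $y_1'=y_2'=0$ a.e. there, which contradicts the equation for $y_2'$ unless this set is null.

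Thus $|F|=0$. On $(0,1)$ it follows that $y_2=0$ and $\beta(y_1')=c_1-\gamma\arctan y_1$. If $c_1>0$, then $y_1\ge0$ on $[0,1]$ and $y_1(2)>0$. The case $c_1<0$ is symmetric. If $c_1=0$, then $y_1y_1'\le0$, so $y_1=0$ on $[0,1]$ and $|F|=1$. Hence there is no solution.

**Example 2** Mosco continuity cannot replace (iii). Let $\Omega$ be a ball of unit volume centered at $0$, with $n\ge2$. Let $p=2$, identify $X$ with $H_0^1(\Omega)$, and take $a(\xi)=\alpha(|\xi|^2)\xi$ with $\alpha(t)=(t-1)/(t+1)$.

Choose a sequence of radial functions which are independent standard Gaussian variables on $\Omega$. Let $X_0$ consist of the radial elements of $H_0^1$ whose radial derivative lies in their closed span. For $y,v\in X_0$,
$$\int a(\nabla y)\cdot\nabla v=\kappa(\|y\|)\langle y,v\rangle,\qquad\kappa(t)=\mathbb E[\alpha(t^2N^2)N^2],$$
where $N$ is a standard Gaussian. Choose $r>0$ with $-1\le\kappa<0$ on $[0,r]$, and identify $X_0$ isometrically with $L^2(0,1)$. Let $\varphi(w,v)=\frac12\int_0^1s\,(v(s)-r/2)^2ds$ if $v\in X_0$ and $\|v\|\le r$, and $\varphi=+\infty$ otherwise.

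A solution satisfies $(s+\mu)y(s)=rs/2$, where $\mu=\kappa(\|y\|)+\lambda$, $\lambda\ge0$, and $\lambda=0$ if $\|y\|<r$. If $\mu<0$, then $y\notin L^2$. If $\mu\ge0$, then $\|y\|\le r/2$, so $\lambda=0$ and $\mu<0$. Again there is no solution.

The proof of Theorem 1 solves the problems for all parameters simultaneously. This gives a selection theorem. Call a flux $a$ *nondegenerate* if its restriction to $\Sigma(a)$ is strictly monotone.

Strictly monotone fluxes are nondegenerate, and so are all real analytic fluxes. Indeed, the graph of $a$ above $\Sigma(a)$ is the intersection of the members of $\mathcal G(a)$, so it is null-convex. A null pair in it would make $a\cdot e$ constant on a segment of direction $e$. By analyticity it would be constant on a whole line, against coercivity.

**Theorem 2** *Let (W) hold, and let $P$, $a_w$ and $\varphi$ be as in Sect. 3.2. If, for every $w\in P$, the flux $a_w(x)$ is nondegenerate for a.e. $x$, there is a weakly continuous map $w\mapsto u_w$ from $P$ to $X$ such that*
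$$\int_\Omega a_w(x,u_w)\cdot(v-u_w)+\varphi(w,v)\ge\varphi(w,u_w)\quad\text{for all }v\in X,\ w\in P.$$
*The map $w\mapsto a_w(\cdot,u_w)$ is weakly continuous as well.*

*Proof* Maps which are strict for a nondegenerate flux are strictly monotone. In the construction (15), before choosing $W_j$, replace $\mathbf G_j$ by $(1-t)\mathbf G_j+t\,g_1(a_w)$. For small $t>0$ its states remain in $O_j\cap W_{j-1}$, by Lemma 5. Problem (4) now has a unique solution, so the compact set $\Gamma(\mathbf G_j)$ is the graph of a continuous map on $P$. We can thus choose $W_j$ with sections of diameter at most $1/j$. Then $\Gamma_\infty$ is compact and has exactly one point above each $w$. It is therefore the graph of a continuous map. □

## 4 Particular Cases

### 4.1 The Case $\mathcal A=\nabla$

Let $n\ge2$, and let $\mathcal B$ be the divergence acting on skew-symmetric matrix fields. Then $\operatorname{Im}\mathcal A(\nu)=\mathbb R\nu$ and $\operatorname{Im}\mathcal B(\nu)=\nu^\perp$, so (W) holds. We identify $X$ with $W_0^{1,p}(\Omega)$.

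**Corollary 1** *Let $n\ge2$. Let $a(x,s,\xi)$ be a Carathéodory function satisfying (1) for all $s\in\mathbb R$. Let $b(x,s)$ be a Carathéodory function with $|b|\le C(1+|s|)^{\theta(p-1)}$, where $0\le\theta<1$. Let $\Psi:W_0^{1,p}\to W_0^{1,p}$ be sequentially weak-to-norm continuous, with $\|\Psi(y)\|\le C(1+\|y\|)^\theta$, and put $K(y)=\{v\in W_0^{1,p}:v\ge\Psi(y)\}$. For every $f\in W^{-1,p'}$ there is $y\in K(y)$ such that*
$$\int_\Omega a(x,y,\nabla y)\cdot\nabla(v-y)+b(x,y)(v-y)\ge\langle f,v-y\rangle\quad\text{for all }v\in K(y).$$
*The equation $-\operatorname{div}a(x,y,\nabla y)+b(x,y)=f$ also has a weak solution in $W_0^{1,p}(\Omega)$.*

*Proof* Take $a_w=a(\cdot,w,\cdot)$. Let $\varphi(w,v)$ be $\int b(x,w)v-\langle f,v\rangle$ plus the indicator function of $K(w)$. Rellich's theorem gives (i) and (ii). For a ripple $\nabla\zeta_k$, condition (iii) holds with
$$r_k=\Psi(w_k)-\Psi(w)+\|\zeta_k\|_\infty\,\chi,$$
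where $\chi\ge0$ is a test function equal to $1$ on the supports of the $\zeta_k$. Conditions (a) and (b) hold with $\rho(t)=C'(1+t)^\theta$. For the equation, omit the indicator function. □

### 4.2 The Case of Planar Incompressible Flows

Let $n=2$, let $V$ be the space of symmetric trace-free matrices, and let $D$ be the symmetric gradient. Put
$$\mathcal A\zeta=D\nabla^\perp\zeta,\qquad\mathcal B\eta=\nabla^2\eta-\tfrac12(\Delta\eta)I.$$
The images of the two symbols are orthogonal lines in the plane $V$. They turn by $2\theta$ when $\nu$ turns by $\theta$, so (W) holds.

Let $W^{1,p}_{0,\mathrm{div}}$ be the closure of the divergence-free test fields in $W_0^{1,p}$, and let $X=DW^{1,p}_{0,\mathrm{div}}$. This space is closed by Korn's inequality, and $\int Dy:\mathcal B\eta=\int\operatorname{div}y\,\Delta\eta=0$.

**Corollary 2** *Let $n=2$ and $p>3/2$. Let $S(x,y,\xi)$ be a $V$-valued Carathéodory function satisfying (1) for all $y\in\mathbb R^2$. For every $f\in W^{-1,p'}(\Omega;\mathbb R^2)$ there is $y\in W^{1,p}_{0,\mathrm{div}}$ such that*
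$$\int_\Omega\big(S(x,y,Dy)-y\otimes y\big):Dv=\langle f,v\rangle\quad\text{for all }v\in W^{1,p}_{0,\mathrm{div}}.$$

*Proof* Since $p>3/2$, the space $W_0^{1,p}$ embeds compactly in $L^{2p'}$. Let $\kappa$ be a continuous function with compact support, equal to $1$ on $[0,N]$. Theorem 1 applies, with constant $\rho$, to
$$\varphi(w,v)=-\kappa(\|w\|_{2p'})\int(w\otimes w):Dv-\langle f,v\rangle.$$
Test the resulting equation with its solution $y$. Since $\int(y\otimes y):Dy=0$, condition (1) bounds $y$ independently of $N$. For large $N$ the factor $\kappa(\|y\|_{2p'})$ is therefore $1$. □

The classical existence theory for these fluids uses monotonicity of the stress [16, 17]. Corollary 2 admits flow curves with decreasing branches, as well as anisotropic and nonpotential laws.

### 4.3 The Case $\mathcal A=\operatorname{curl}$

Let $n=3$, $\mathcal B=\nabla$, and let $X$ be the closure of $\operatorname{curl}C_c^\infty(\Omega;\mathbb R^3)$ in $L^p$. Here $\operatorname{Im}\mathcal A(\nu)=\nu^\perp$ and $\operatorname{Im}\mathcal B(\nu)=\mathbb R\nu$, so (W) holds. The choice $\varphi(w,v)=-\int F\cdot v$ gives the following result for nonlinear magnetostatics.

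**Corollary 3** *Let $n=3$. For every field $a$ and every $F\in L^{p'}(\Omega;\mathbb R^3)$ there is $B\in X$ such that $\operatorname{curl}a(x,B)=\operatorname{curl}F$ and $\operatorname{div}B=0$ in the sense of distributions.*

## 5 Conclusions and Further Developments

Under condition (W), and for constraint terms of lower order, monotonicity can be removed from the Joly–Mosco inequality for coercive quasilinear operators of standard growth. As in [3], the argument combines a selection theorem with a fixed point theorem. Here the selected objects are monotone laws lying in the hull of the given one.

We make no claim of uniqueness or of further regularity. Three-dimensional flows do not satisfy (W). Pointwise gradient constraints, and lower order terms nonlinear in the gradient, do not in general satisfy our assumptions on $\varphi$. We do not know the exact class of operators for which Theorem 1 holds, nor whether the selection in Theorem 2 can be made norm continuous.
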